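# Exact Separability of Graph Convolutions under Heterophily: A Riccati Law for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of graph convolution (GC) on a heterophilous graph depends on how the classes are connected and on how many layers are used. Wang et al. (2024a) studied this benefit in Heterophilous Stochastic Block Models (HSBM) and expressed it through Euclidean distances between neighborhood distributions. We determine its exact asymptotic value. Firstly, for one GC operation, any pattern and any diverging degree, the separability gain is a Mahalanobis distance, which corrects the Euclidean formula. Secondly, for patterns with gains of order one and average degree $\log n\ll D\ll n$, the gains of successive layers follow a matrix Riccati recursion. It gives the exact separability at all depths $O(\log n)$, and its value is attainable simultaneously at all depths. Its limit separates two classes precisely when they are distinguished by a generalized eigenvector of the pattern with $D|\lambda|^2>1$. Finally, neighborhood inconsistency lowers the gains without moving this threshold.

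## 1 Introduction

Graph Neural Networks (GNNs) classify a node by aggregating the features of its neighbors. Aggregation can help even when most neighbors belong to other classes, provided that different classes have different neighborhoods (Ma et al., 2022). Wang et al. (2024a) introduced HSBM to quantify this effect in multi-class problems. They measure it by a *separability gain*, the factor by which aggregation multiplies the signal-to-noise ratio of a pair of classes.

For one GC operation and $D\gg\log^2n$, their Theorem 2 gives the gain $\sqrt{D/2}\,\|\hat{\mathbf m}_t-\hat{\mathbf m}_k\|$, where $\hat{\mathbf m}_k$ is the neighborhood distribution of class $k$. The derivation replaces the label frequencies in a neighborhood by their expectations. However, these frequencies fluctuate at order $D^{-1/2}$, exactly like the averaged feature noise. This leads to a first question: *what is the gain when both fluctuations are kept?*

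For $l$ operations, their Theorem 4 requires balanced classes, no topological noise and $D\gg\sqrt n\log n$. Its error term is $O(l/\sqrt{\log n})$. Depth is difficult because the same graph is reused in every layer, so the features become dependent on the operator that acts on them. The main question is therefore: *how does the separability of a general heterophily pattern evolve with depth?*

Their Theorem 3 compares neighborhood inconsistency to a loss of degree in one layer. One may also ask: *does this comparison survive in deep networks?*

Our answers are as follows.

1. For one layer, we find the Bayes separability for every pattern and every diverging degree. The Euclidean formula overestimates gains of order one by a factor that does not tend to one.
2. For multiple layers, which is our main result, we show that the classes form Gaussian clouds whose distances follow a Riccati recursion up to depth $O(\log n)$. The resulting accuracy is attainable at every larger depth, with an error that does not grow with $l$. The degree need only exceed $\log n$ by a diverging factor. Classes may be unbalanced, topological noise is allowed, and the pattern need not be symmetric or diagonalizable.
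3. For neighborhood inconsistency, we obtain its effect at each depth. Unlike a loss of degree, it never changes which pairs have a positive limiting gain.

## 2 Preliminaries

**Notations.** There are $n$ nodes and $c$ classes. Node $i$ has label $\varepsilon_i$, and $\mathcal C_k$ is the set of the $n_k$ nodes in class $k$. The matrix $Z\in\{0,1\}^{n\times c}$ encodes the labels. We write $J=I-\mathbf 1\mathbf 1^\top/c$ for the projection onto $\mathcal F=\{f\in\mathbb R^c:\mathbf 1^\top f=0\}$, and $e_{tk}=e_t-e_k$. The standard Gaussian distribution function is $\Phi$.

**Graph Convolution.** Let $A=[a_{ij}]$ be the adjacency matrix, $\deg_i=\sum_ja_{ij}$ and $P_{ij}=a_{ij}/\deg_i$. An empty row is replaced by $\mathbf 1^\top/n$, a convention that does not affect the results. After $l$ GC operations, the features $X\in\mathbb R^{n\times d}$ become $P^lX$.

**Contextual Stochastic Block Models.** Wu et al. (2023) analyze depth for two classes, and Dalle and Thiran (2025) describe the convolved features of a class as a Gaussian mixture. Vinas and Amini (2024, 2025) identify the role of graph noise and prove a multi-class central limit theorem for $A^lX$ at fixed depth. For corrected convolutions, Wang et al. (2024b) and Chen et al. (2026) bound the multi-class error for equal classes with two edge probabilities, when the graph signal dominates the noise. Baranwal (2026) proves a Kesten–Stigum dichotomy for a nonlinear two-class rule at bounded degree.

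The closest formula is due to Choi et al. (2026). They give, with a proof sketch, the two-class signal-to-noise ratio below the mixing depth, and the scalar case of our recursion agrees with it. The closest spectral result is due to Coste and Stephan (2021). They locate the informative eigenvectors of sparse directed block models, and they propose as a heuristic that classes can be recovered when these eigenvectors distinguish them. To our knowledge, the exact multi-class accuracy of graph convolution at growing depth has not been determined before.

## 3 Heterophilous Stochastic Block Models

We use the directed model of Wang et al. (2024a). Labels are independent with a positive distribution $\boldsymbol\eta$. The heterophily pattern is a stochastic matrix $\hat{\mathbf M}$ with rows $\hat{\mathbf m}_k$, and $D_k$ is the expected degree in class $k$. Both may depend on $n$. Given the labels and the topological noises $\Delta_i$, the $n^2$ entries $a_{ij}$ are independent Bernoulli variables with means
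$$q_{ij}=\frac{D_{\varepsilon_i}\,[\hat{\mathbf m}_{\varepsilon_i}+\Delta_i]_{\varepsilon_j}}{n\,\eta_{\varepsilon_j}}.$$

**Gaussian Node Features.** We have $X=Z\mu+\sigma G$, where $G$ is an independent standard Gaussian matrix. The rows $\mu_k$ of $\mu\in\mathbb R^{c\times d}$ are orthogonal, of equal length and at mutual distance $\gamma$, so $\mu\mu^\top=\frac{\gamma^2}2I$. The parameters $c,d,\boldsymbol\eta,\mu,\sigma$ are fixed. We set $\theta=\gamma^2/(2\sigma^2)>0$.

**Topological Noise.** We take $\Delta_i=\omega_i/\sqrt D$, with $D$ as in Assumption 1. The $\omega_i$ are independent $\mathcal N(0,\Omega)$ vectors, where $\Omega$ is fixed and $\Omega\mathbf 1=0$. To keep the probabilities valid, $\omega_i$ is set to zero if its norm exceeds $(D\log n)^{1/4}$. The noiseless case is $\Omega=0$.

**Assumptions.** The one-layer result needs neither of the following assumptions.

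**Assumption 1.** $D_k=D$ for all $k$, and $\log n\ll D\ll n$.

**Assumption 2.** $\hat{\mathbf M}\to\mathbf 1\nu^\top$ for a positive probability vector $\nu$, and $\sqrt D\,J\hat{\mathbf M}\to K$.

Assumption 2 describes the regime in which gains are of order one, where the boundary between good and bad patterns lies. It holds along subsequences whenever the Euclidean gains are bounded and the entries of $\hat{\mathbf M}$ stay away from zero. The matrix $K$ annihilates $\mathbf 1$ and is an arbitrary operator on $\mathcal F$. Its eigenvalues there are the limits of $\sqrt D\lambda$ for the nontrivial eigenvalues $\lambda$ of $\hat{\mathbf M}$.

## 4 Theoretical Results

We first define separability and then consider one layer, many layers and topological noise. The proofs are in Appendix A.

### 4.1 Setting up the Baseline

**Definition 1.** Let $t\ne k$. The *Bayes separability* $S(t,k)$ is the largest probability of correctly classifying a node of class $t$ or $k$ from its feature vector. The *realized separability* $\hat S^{(l)}(t,k)$ is the largest fraction of $\mathcal C_t\cup\mathcal C_k$ that an affine classifier labels correctly from the rows of $P^lX$.

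The second notion suits deep networks, whose classifier is fitted on the same graph that produced the features.

Put $\hat\eta_t=\eta_t/(\eta_t+\eta_k)$ and $\hat\eta_k=1-\hat\eta_t$. Two Gaussians with a common covariance and Mahalanobis distance $\gamma F/\sigma$ have Bayes accuracy
$$\Psi_{tk}(F)=\hat\eta_t\,\Phi\Big(\frac{\gamma F}{2\sigma}+\frac{\sigma}{\gamma F}\ln\frac{\eta_t}{\eta_k}\Big)+\hat\eta_k\,\Phi\Big(\frac{\gamma F}{2\sigma}-\frac{\sigma}{\gamma F}\ln\frac{\eta_t}{\eta_k}\Big),$$
which an affine classifier attains. This function increases continuously and strictly from $\Psi_{tk}(0)=\max(\hat\eta_t,\hat\eta_k)$ to $1$. The raw features have $F=1$, so $F$ is the separability gain.

### 4.2 Impact of Heterophily for One Graph Convolution

Let $\Lambda_k=\operatorname{diag}(\hat{\mathbf m}_k)-\hat{\mathbf m}_k\hat{\mathbf m}_k^\top$.

**Theorem 1.** *Let $\Delta_i=0$ and $\min_kD_k\to\infty$, with any sequence of patterns. Given $\varepsilon_i=k$, the law of $(PX)_i$ is within $o(1)$ in total variation of*
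$$\mathcal N\big(\mu^\top\hat{\mathbf m}_k,\ (\sigma^2I+\mu^\top\Lambda_k\mu)/D_k\big).$$
*If $D_t=D_k=D$, then $S(t,k)=\Psi_{tk}(F_{tk})+o(1)$ over $PX$, where*
$$F_{tk}^2=\frac D2(\hat{\mathbf m}_t-\hat{\mathbf m}_k)^\top(I+\theta\Lambda_t)^{-1}(\hat{\mathbf m}_t-\hat{\mathbf m}_k).$$

Theorem 2 of Wang et al. (2024a) omits $\theta\Lambda_t$ and allows only a correction factor $\varsigma_n\to1$. If the neighborhood distributions tend to the uniform one, the true factor is $\sqrt{1+\theta/c}$. That theorem therefore fails as stated for gains of order one. For the parameters of their synthetic experiments ($c=5$, $\gamma^2=2$, $\sigma=0.6$), our factor is about $1.25$. This is close to the value $\varsigma_n\approx1.2$ that they report in their Appendix B.1.

### 4.3 Impact of Stacking Multiple Graph Convolutions

Define $\Lambda=\operatorname{diag}(\nu)-\nu\nu^\top+\Omega$, which is positive definite on $\mathcal F$, and
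$$R_0=\theta J,\qquad R_{l+1}=\mathcal R(R_l):=KR_l(I+\Lambda R_l)^{-1}K^\top,\qquad F^{(l)}_{tk}=\frac\sigma\gamma\sqrt{e_{tk}^\top R_le_{tk}}.\tag{1}$$
This is the Riccati recursion of the Kalman (1960) filter without process noise.

**Theorem 2 (Main result).** *Let Assumptions 1 and 2 hold. Then, for all $t\neq k$, the following statements hold with errors tending to zero in probability.*

1. *For every constant $C_0$,*
$$\max_{0\le l\le C_0\log n}\big|\hat S^{(l)}(t,k)-\Psi_{tk}(F^{(l)}_{tk})\big|=o(1).$$
*Moreover, for each such $l$, one invertible affine map brings the empirical law of the rows of $P^lX$ in every class $k$ within Prokhorov distance $o(1)$ of some $\mathcal N(\tilde\mu^{(l)}_k,I_d)$. The centers satisfy $\|\tilde\mu_t^{(l)}-\tilde\mu_k^{(l)}\|=\gamma F^{(l)}_{tk}/\sigma+o(1)$. Both errors are uniform in $l$.*

2. *Without any restriction on the depth,*
$$\inf_{l\ge0}\big[\hat S^{(l)}(t,k)-\Psi_{tk}(F^{(l)}_{tk})\big]\ge-o(1).$$

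3. *Suppose that all eigenvalues of $K$ on $\mathcal F$ have modulus greater than one. If the classifier weights are restricted to the span of the differences of the class means $\mu_k$, then*
$$\sup_{l\ge0}\big|\hat S^{(l)}(t,k)-\Psi_{tk}(F^{(l)}_{tk})\big|=o(1).$$

The range in part 1 exceeds the depth $\log n/\log D$, at which neighborhoods exhaust the graph, by a diverging factor. The restriction in part 3 only discards input coordinates that are independent of the labels.

Theorem 2 also corrects Theorem 4 of Wang et al. (2024a). When $\sqrt n\log n\ll D\ll n$, their formula gives some pair a gain of order $D/\log n$. Under Assumption 2, all the gains are in fact bounded.

We next solve the recursion. Let $\mathcal F_+$ be the real invariant subspace of $K$ belonging to its eigenvalues of modulus greater than one. Let $K_+$ be the restriction of $K$ to it, and write $\|f\|_\Lambda^2=f^\top\Lambda f$.

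**Proposition 1.** *For every $\theta>0$,*
$$e_{tk}^\top R_le_{tk}=\max_{0\ne f\in\mathcal F}\frac{(e_{tk}^\top K^lf)^2}{\|f\|^2/\theta+\sum_{s=0}^{l-1}\|K^sf\|_\Lambda^2}.\tag{2}$$
*As $l\to\infty$, the gain converges to*
$$F^{(\infty)}_{tk}=\frac\sigma\gamma\max_{0\neq f\in\mathcal F_+}\frac{|f_t-f_k|}{\sqrt{\Gamma(f)}},\qquad\Gamma(f)=\sum_{s\ge1}\|K_+^{-s}f\|_\Lambda^2,\tag{3}$$
*where an empty maximum is zero.*

Thus a pair has a positive limiting gain exactly when some $f\in\mathcal F_+$ has $f_t\ne f_k$. The condition $D|\lambda|^2>1$ that defines $\mathcal F_+$ is the threshold of Kesten and Stigum (1966). The limiting accuracy $\Psi_{tk}(F_{tk}^{(\infty)})$ does not depend on the feature quality $\gamma/\sigma$.

Wang et al. (2024a) proposed nonsingularity of $\hat{\mathbf M}$ as a condition for lasting separability. Section 5 shows that it is not sufficient under Assumption 2. It is sufficient for fixed patterns, at all depths.

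**Proposition 2.** *Let Assumption 1 hold, let $\Delta_i=0$, and let $\hat{\mathbf M}$ be fixed and nonsingular. Then $\inf_{l\ge1}\hat S^{(l)}(t,k)\to1$ in probability.*

### 4.4 Impact of Neighborhood Inconsistency

The noise enters (2) and (3) only through $\Lambda$, which immediately gives the following.

**Corollary 1.** *Every gain $F^{(l)}_{tk}$, $l\le\infty$, is nonincreasing in $\Omega$ in the semidefinite order. The set of pairs with $F_{tk}^{(\infty)}>0$ does not depend on $\Omega$. If $\nu$ is uniform and $\Omega=\tau^2J$, the limiting gains are the noiseless ones divided by $\sqrt{1+c\tau^2}$.*

A loss of degree shrinks $K$ and can push all its eigenvalues below the threshold. Topological noise cannot do so. The two effects are therefore different in deep networks.

## 5 Examples

We take $\nu$ uniform, $\Omega=0$ and $\hat{\mathbf M}=\mathbf 1\nu^\top+K/\sqrt D$.

**Circulant Patterns.** If $K$ is circulant with Fourier eigenvalues $\kappa_j$, then (1) diagonalizes:
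$$\big(F^{(l)}_{tk}\big)^2=\frac2c\sum_{j=1}^{c-1}\sin^2\Big(\frac{\pi j(t-k)}c\Big)\frac{|\kappa_j|^{2l}}{1+\frac\theta c\sum_{s<l}|\kappa_j|^{2s}}.$$

**A Good Pattern That Becomes Useless.** Let $c=3$ and $K=J/2+h\,uv^\top$, with $u=(1,0,-1)^\top$ and $v=(1,-2,1)^\top$. For large $h$, all one-layer gains are as large as we wish. Both eigenvalues on $\mathcal F$ equal $1/2$. Hence $\hat{\mathbf M}$ is nonsingular, yet all limiting gains are zero.

**A Bad Pattern That Becomes Good.** Let $c=5$, $\gamma/\sigma=0.3$ and $K=1.1\,uu^\top$, with $u=(2,1,0,-1,-2)^\top/\sqrt{10}$. Every one-layer gain is at most $4.4/\sqrt{20}<1$. Every limiting gain is at least $\sqrt{0.105}/0.3>1$.

## 6 Conclusion and Future Work

In HSBM, one Riccati recursion accounts for the heterophily pattern, the neighborhood inconsistency and the depth. Whether a pattern is good or bad can reverse as layers are added.

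Some limitations remain. Beyond depth $O(\log n)$, we prove a matching upper bound only in the setting of part 3 of Theorem 2. The multi-layer analysis uses equal expected degrees and the independent rows of the directed model. All statements assume exact arithmetic. Undirected graphs and nonlinear layers are left for future work.

## References

- Bai, Z. D. and Yin, Y. Q. (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73.
- Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Baranwal, A. (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Chen, Q., Li, W., Qin, M. and Hou, J. (2026). A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.
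- Choi, J., Shin, J., Kim, J., Kang, W. and Park, N. (2026). Looping in context: node classification with looped prior-fitted networks. arXiv:2612.45524.
- Coste, S. and Stephan, L. (2021). A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.
- Dalle, G. and Thiran, P. (2025). Optimal performance of graph convolutional networks on the contextual stochastic block model. *LoG*, PMLR 269.
- Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *J. Basic Eng.* 82.
- Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
- Ma, Y., Liu, X., Shah, N. and Tang, J. (2022). Is homophily a necessity for graph neural networks? *ICLR*.
- Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33.
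- Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Related Fields* 155.
- Vinas, L. and Amini, A. A. (2024). Sharp bounds for poly-GNNs and the effect of graph noise. arXiv:2407.19567.
- Vinas, L. and Amini, A. A. (2025). A CLT for polynomial GNNs on community-based graphs. *NeurIPS*.
- Wang, J., Guo, Y., Yang, L. and Wang, Y. (2024a). Understanding heterophily for graph neural networks. *ICML*; arXiv:2401.09125.
- Wang, R., Baranwal, A. and Fountoulakis, K. (2024b). Analysis of corrected graph convolutions. *NeurIPS*.
- Wu, X., Chen, Z., Wang, W. and Jadbabaie, A. (2023). A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*.

## A Theoretical Proofs

Besides textbook inequalities and limit theorems, we use two published results.

- **Bai and Yin (1986).** Let $Y$ be the $r\times r$ corner of an i.i.d. array with mean zero, variance one and finite fourth moment. For each fixed $s$, almost surely $\limsup_{r}\|(Y/\sqrt r)^s\|\le s+1$.
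- **Ranga Rao (1962).** Weak convergence to a nondegenerate Gaussian law on $\mathbb R^d$ is uniform over half-spaces.

### A.1 Proof of Theorem 1

Given $\varepsilon_i=k$, the number $N$ of neighbors other than $i$ is $\mathrm{Bin}(n-1,D_k/n)$. Given $N$, their labels are i.i.d. with law $\hat{\mathbf m}_k$. A possible loop changes the vector $\varphi$ of label frequencies by $O(1/N)$.

Pass to a subsequence on which $\hat{\mathbf M}$ converges, and put $\zeta=\sqrt{D_k}(\varphi-\hat{\mathbf m}_k)$. By the central limit theorem, $(\zeta,\deg_i/D_k)$ converges in law to $(\mathcal N(0,\lim\Lambda_k),1)$. Given the graph and the labels, and provided $\deg_i>0$,
$$\sqrt{D_k}\big((PX)_i-\mu^\top\hat{\mathbf m}_k\big)\sim\mathcal N\big(\mu^\top\zeta,\ \sigma^2(D_k/\deg_i)I\big).$$
A nondegenerate Gaussian law is continuous in total variation as a function of its parameters. Skorokhod's representation and dominated convergence therefore give the first claim.

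Bayes accuracy is Lipschitz in total variation, so it can be computed for these Gaussians. Pass to a further subsequence on which $\sqrt D\|\hat{\mathbf m}_t-\hat{\mathbf m}_k\|$ has a limit in $[0,\infty]$. If the limit is infinite, both $S(t,k)$ and $\Psi_{tk}(F_{tk})$ tend to one. Otherwise $\Lambda_t-\Lambda_k\to0$, and we may use $\Lambda_t$ in both covariances. The identity
$$\mu(\sigma^2I+\mu^\top\Lambda_t\mu)^{-1}\mu^\top=\theta(I+\theta\Lambda_t)^{-1}$$
shows that the Mahalanobis distance is $\gamma F_{tk}/\sigma$. ∎

### A.2 Proof of Proposition 1

For any matrix $a$ and any positive definite $\Sigma$, the push-through identity gives
$$a(\Sigma+a^\top\Lambda a)^{-1}a^\top=R(I+\Lambda R)^{-1},\qquad R=a\Sigma^{-1}a^\top.\tag{4}$$
Regard all matrices as operators on $\mathcal F$. Induction with (4) gives
$$R_l=K^l\Big(I/\theta+\sum_{s<l}(K^s)^\top\Lambda K^s\Big)^{-1}(K^l)^\top,$$
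which is (2). Substituting $f=K_+^{-l}g$ with $g\in\mathcal F_+$ shows that $\liminf_l F_{tk}^{(l)}\ge F_{tk}^{(\infty)}$.

For the converse, take maximizers $f_l$ in (2) with denominator one. The vectors $K^{l-s}f_l$, $0\le s\le l$, are uniformly bounded. Along a subsequence that attains the upper limit, they converge for each $s$ to some $g_s$. Then $Kg_{s+1}=g_s$ and $\sum_{s\ge1}\|g_s\|^2_\Lambda\le1$.

All $g_s$ lie in the range of $K^c$, on which $K$ is invertible, and $K^{-s}g_0=g_s\to0$. The vectors with this last property form an invariant subspace on which $K^{-1}$ has spectral radius less than one. Hence $g_0\in\mathcal F_+$ and $\Gamma(g_0)\le1$. The upper limit of (2) equals $(e_{tk}^\top g_0)^2$, which proves (3). ∎

### A.3 Proof of Theorem 2

We split the convolution into a class-level part and a noise matrix $W$. We show that $W$ acts like an independent Gaussian matrix on everything that $O(\log n)$ layers can produce. This gives the recursion, and an invariant cone then handles larger depths.

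#### A.3.1 Conventions and a Single Row

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore condition on sequences of labels and matrices $G$ with three properties:

- $n_k/(n\eta_k)=1+o(D^{-1/2})$ for every $k$, which uses $D\ll n$;
- $\max|G_{ij}|\le\log n$;
- within each class, all empirical moments of the rows of $G$ converge to those of $\mathcal N(0,I)$.

An event holds *w.o.p.* if its complement has probability $O(n^{-a})$ for every $a$.

For $y\in\mathbb R^n$, put $|y|_p=(n^{-1}\sum_i|y_i|^p)^{1/p}$ and $|y|=|y|_2$. Operator norms use $|\cdot|$ on $\mathbb R^n$. Let $\langle y\rangle_k$ be the average over $\mathcal C_k$, and let $Z^+y=(\langle y\rangle_k)_k$. Products of vectors are entrywise. Define
$$\operatorname{Var}_\nu(y)=\sum_k\nu_k\big(\langle y^2\rangle_k-\langle y\rangle_k^2\big),\qquad Q(y)=\operatorname{Var}_\nu(y)+\|Z^+y\|_\Lambda^2 .$$
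Then $Q(y)\asymp\min_a|y-a\mathbf 1|^2$. The weights $\varpi_j=\nu_{\varepsilon_j}/n_{\varepsilon_j}$ sum to one, and $q_{ij}=(1+o(1))D\varpi_j$ uniformly.

Let $W=\sqrt D(P-\mathbb EP)$. Its rows $w_i$ are independent, centered and identically distributed within each class. Also $W\mathbf 1=0$. By exchangeability, $\mathbb EP=Z\bar MZ^+$ for a stochastic matrix $\bar M$.

**Lemma 1 (One row).** *We have $\bar M=\hat{\mathbf M}+o(D^{-1/2})$. For each row $w$, uniformly over deterministic $y$:*

(a) *$\|wy\|_{L^p}\le C_p(|y|+D^{-1/4}|y|_p)$ for $p\ge4$.*

(b) *$\mathbb E(wy)^2=(1+o(1))Q(y)$.*

(c) *If $|y|_p=O(1)$ for every $p$, each moment of $wy$ is within $o(1)$ of that of $\mathcal N(0,Q(y))$.*

*Proof.* Let $w=w_i$. Subtract a constant from $y$ so that $\sum_j\mathbb E[q_{ij}]y_j=0$. This preserves $wy$ and $Q(y)$, increases $|y|_p$ by at most a constant factor, and makes $|y|^2\asymp Q(y)$. With $f=Z^+y$, consider the centered variable
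$$\xi=D^{-1/2}\sum_ja_{ij}y_j=D^{-1/2}\sum_j(a_{ij}-q_{ij})y_j+\sum_t\frac{n_t}{n\eta_t}\omega_{it}f_t .$$
Given $\omega_i$, the first sum on the right has independent centered terms. Its variance is $(1+o(1))\sum_j\varpi_jy_j^2$, and the $p$-th absolute moments of its terms add up to $O(D^{1-p/2}|y|_p^p)$. Since $\nu^\top f=o(|y|)$,
$$\sum_j\varpi_jy_j^2+f^\top\Omega f=Q(y)+o(|y|^2).$$
This proves (b) for $\xi$. Rosenthal's inequality proves (a) for $\xi$. Lyapunov's theorem applied given $\omega_i$, together with (a), proves (c) for $\xi$.

Chernoff's bound gives $\deg_i/D=1+o(1)$ w.o.p., and then $\sqrt D(Py)_i=(D/\deg_i)\xi$. Both $\xi$ and $\sqrt D(Py)_i$ are always bounded by $n^2|y|$. Hence, for $p\geq2$,
$$\|\sqrt D(Py)_i-\xi\|_{L^p}=o(\|\xi\|_{L^p}+|y|).$$
In particular $\sqrt D\,\mathbb E(Py)_i=o(|y|)$, so (a)–(c) pass to $wy$. For a vector $Zg$, the subtracted constant is $(\hat{\mathbf M}g)_{\varepsilon_i}+o(D^{-1/2}\|g\|)$. The bound on the mean then gives the claim about $\bar M$. ∎

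#### A.3.2 Growth of the Noise

**Lemma 2 (Subexponential growth).** *Let $W_I$ be $W$ with the rows in $I$ set to zero. For every $\rho>1$ there is a constant $B$ such that, w.o.p., $\|W_I^s\|\le B\rho^s$ for all $s\ge0$ and all $|I|\le2$.*

*Proof.* By a union bound it suffices to treat one $I$. Let $\omega$ be the matrix with rows $\omega_i$. W.o.p., $\|\omega\|=O(1)$ and $Z^+\omega=o(1)$, also after two rows are set to zero. Condition on such an $\omega$. Let $H=(A-[q_{ij}])/\sqrt D$, with the rows in $I$ set to zero.

*Step 1: for each fixed $s$, w.o.p. $\|H^s\|\le C(s+1)$, with $C$ independent of $s$.* We adapt the comparison method of Bandeira and van Handel (2016).

Choose $D'=(1+o(1))D$ and a constant $\beta\ge1$ with $q_{ij}\le D'\varpi_j$ and $\varpi_j\le\beta/n$. Let $m=\lceil\sqrt{D\log n}\,\rceil$, so that $\log n\ll m\ll D$.

Each term of $\operatorname{tr}(H^s(H^s)^\top)^m$ is a connected union of $2m$ directed walks of length $s$ with at most $m$ starting points. Group the terms into shapes, that is, up to relabeling of the vertices. A shape contributes to the expectation only if it uses each of its directed edges at least twice.

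Suppose that such a shape has $v$ vertices and $e\ge v-1$ edges. Let $v_0\le m$ be the number of vertices that are not the head of any edge. We have $|\mathbb E(a_{ij}-q_{ij})^h|\le q_{ij}$ for $h\ge2$, and $\sum_j\varpi_j^h\le(\beta/n)^{h-1}$ for $h\ge1$. So the shape contributes at most
$$D^{-sm}D'^{\,e}n^{v_0}(\beta/n)^{e-v+v_0}=D^{-sm}n\beta^{v_0-1}D'^{\,v-1}(\beta D'/n)^{e-v+1}\le D^{-sm}n\beta^mD'^{\,v-1}.$$

Let $g$ be standard Gaussian, choose $t_0$ with $\mathbb P(g>t_0)=1/16$, and let $\zeta$ be $(g-t_0)_+$ standardized to mean zero and variance one. Cauchy–Schwarz gives $\zeta\ge-1/\sqrt{15}$. Thus $\mathbb E[\zeta^2;g>t_0]\ge15/16$, and Hölder's inequality gives $\mathbb E|\zeta|^3>3$. It follows that $\mathbb E\zeta^h\ge\mathbb E|\zeta|^h-2\ge1$ for $h\ge3$.

Let $Y$ have i.i.d. entries distributed as $\zeta$, with size $r=\lceil D'\rceil+2sm$. The same shape contributes at least $r(r-1)\cdots(r-v+1)\ge rD'^{\,v-1}$ to $\mathbb E\operatorname{tr}(Y^s(Y^s)^\top)^m$. Therefore
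$$\mathbb E\|H^s\|^{2m}\le n\beta^mD^{-sm}\,\mathbb E\|Y^s\|^{2m}.\tag{5}$$

By Bai and Yin, the set $\{\|Y\|\le3\sqrt r,\ \|Y^s\|\le(s+2)r^{s/2}\}$ eventually has probability at least $1/2$. The Frobenius distance $\chi$ from $Y$ to this set is a Lipschitz function of the underlying Gaussians and has median zero. Gaussian concentration gives $\|\chi\|_{L^{2sm}}=O(\sqrt{sm})=o(\sqrt r)$. Moreover,
$$\|Y^s\|\le(s+2)r^{s/2}+(3\sqrt r+\chi)^s-(3\sqrt r)^s .$$
By (5), the $L^{2m}$ norm of $\|H^s\|$ is at most $(1+o(1))\sqrt\beta(s+2)$. Markov's inequality completes the step, since $m\gg\log n$.

*Step 2: for fixed $s,m\ge1$ and deterministic $x,y$,*
$$\mathbb E\,(n^{-1}x^\top H^sy)^{2m}\le C_{s,m}\,n^{-m}(\|x\|_\infty\|y\|_\infty)^{2m}.$$
Normalize the two sup norms to one and expand $(x^\top H^sy)^{2m}$ into $2m$ directed walks. There are finitely many shapes. A contributing shape has $e\le sm$ and contributes $O(n^v(D/n)^eD^{-sm})=O(n^{v-e})$. The number $v-e$ is at most the number of tree components. A directed walk in an oriented tree cannot repeat an edge, so each tree component contains at least two walks. Hence $v-e\le m$.

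*Step 3: from $H$ to $W_I$.* First let $I=\emptyset$. Let $\nu_n$ be the average of the rows of $\hat{\mathbf M}$, and let $\Pi y=y-(\nu_n^\top Z^+y)\mathbf 1$. Then $W=W\Pi$. Lemma 1 and the definition of $q_{ij}$ give, in operator norm,
$$\sqrt D\,(\mathbb EP)\Pi=ZKZ^++o(1),\qquad D^{-1/2}A\Pi=H\Pi+ZKZ^++\omega Z^++o(1).$$
The second matrix is bounded w.o.p., so multiplying its rows by $D/\deg_i$ changes it by $o(1)$. Subtracting, and then setting the rows in $I$ to zero, yields
$$W_I=H+NZ^++o(1),\qquad N=\omega_I-H\mathbf 1\nu^\top,$$
where $\omega_I$ is $\omega$ with these rows set to zero.

We have $\|N\|=O(1)$. Also $Z^+H^aN=o(1)$ w.o.p. for each fixed $a\ge0$, by Step 2 and $\max_i\|\omega_i\|\le(n\log n)^{1/4}$. In the expansion of $(H+NZ^+)^s$, all terms with two or more factors $NZ^+$ are therefore $o(1)$. Step 1 now gives $\|W_I^s\|\le C'(s+1)^3$ w.o.p. for each fixed $s$, with $C'$ independent of $s$. Choose $s_0\geq1$ with $C'(s_0+1)^3\le\rho^{s_0}$ and use submultiplicativity. ∎

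#### A.3.3 Correlation of the Node Features

Let $L=\lceil C_0\log n\rceil$. Let $\mathcal X$ be spanned by the columns of $G$ and the vectors $Zf$, where $f$ runs over a fixed basis of $\mathcal F$. On $\mathcal X$, both $Q(z)^{1/2}$ and $|z|$ are comparable to the norm of the coefficient vector, and $|z|_p\le C_p|z|$.

A *generator* is a vector $W^sx$ with $0\le s\le L$ and $x$ one of these spanning vectors. Let $\mathcal K$ be the span of the generators. The next proof follows the stability argument of Bousquet and Elisseeff (2002).

**Lemma 3 (Replacement by an independent row).** *Fix $m\ge1$. Let $\mathbb E'$ integrate over an independent copy $w'$ of a row of class $k$. With probability tending to one,*
$$\Big|\Big\langle h\,\Big(\prod_{a=1}^mWy_a-\mathbb E'\prod_{a=1}^mw'y_a\Big)\Big\rangle_k\Big|\le n^{-1/(20m)}$$
*for all $k$, all generators $y_1,\dots,y_m$, and $h$ equal to $\mathbf 1$ or a column of $G$.*

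*Proof.* Fix $\rho>1$, to be chosen later. Replace each $W_I$ by zero when it violates the bound in Lemma 2. This modification depends only on the rows outside $I$. All variables below are then polynomially bounded in $n$, and the identities below hold w.o.p. Their failure contributes $O(n^{-a})$ to any fixed moment, for every $a$, and we omit these terms.

Write $x_s=W^sx$ and $x_s^I=W_I^sx$ for $s\le L+1$. Telescoping in the two possible orders gives
$$x_s-x_s^{\{i\}}=\sum_{a<s}W^{s-1-a}e_i\,(w_ix_a^{\{i\}}),\tag{6}$$
$$x_s-x_s^I=\sum_{a<s}\sum_{j\in I}W_I^{s-1-a}e_j\,(x_{a+1})_j.\tag{7}$$

Fix $p\ge4$. Put $u_s=\max_i\|w_ix_s^{\{i\}}\|_{L^p}$ and $\bar u_s=B\sum_{a<s}\rho^{s-1-a}u_a$. By (6), every entry of $x_s-x_s^{\{i\}}$ has $L^p$ norm at most $\bar u_s$. For $s\ge1$, the $i$-th entry of $x_s^{\{i\}}$ vanishes. So the entries of $x_s$ have $L^p$ norm at most $\bar u_s$, and those of $x_s^{\{i\}}$ have $L^p$ norm at most $2\bar u_s$.

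The row $w_i$ is independent of $x_s^{\{i\}}$. Lemma 1(a) gives $u_s\le C(\rho^s+D^{-1/4}\bar u_s)$, which also holds for $s=0$. Hence
$$\bar u_{s+1}=\rho\bar u_s+Bu_s\le(\rho+o(1))\bar u_s+C\rho^s,\qquad\text{so}\qquad\bar u_s\le C\rho^{2s}.$$

Now let $w$ be $w'$ or one of the rows $w_i$, $i\in I$. For $s\le L$, the entry bounds and Lemma 1(a) give $\|wx_s\|_{L^p}\le C\rho^{2L}$. Since $w$ is independent of $W_I$, Lemma 1(a) also gives $\|wW_I^ae_j\|_{L^{2p}}\le C\rho^Ln^{-1/(2p)}$ for $a\le L$. By (7), Cauchy–Schwarz and the entry bound in $L^{2p}$,
$$\|w(x_s-x_s^I)\|_{L^p}\le CL\rho^{3L}n^{-1/(2p)}.$$

Let $g_i=\prod_aw_iy_a-\mathbb E'\prod_aw'y_a$. Define $g_i^I$ in the same way with generators built from $W_I$. Put $\Theta=(L\rho^{3L})^m$ and take $p=4m$. For $i\in I$, Hölder's inequality gives
$$\|g_i\|_{L^2}+\|g_i^I\|_{L^2}\le C\Theta,\qquad\|g_i-g_i^I\|_{L^2}\le C\Theta n^{-1/(8m)}.$$

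For distinct $i,j\in\mathcal C_k$ and $I=\{i,j\}$, the variables $g_i^I$ and $g_j^I$ are independent and centered given the other rows. Thus $|\mathbb Eg_ig_j|\le C\Theta^2n^{-1/(8m)}$, and
$$\mathbb E\langle hg\rangle_k^2\le C(\log n)^2\Theta^2n^{-1/(8m)}\le n^{-1/(9m)}$$
for large $n$ if $\rho$ is close enough to one. Chebyshev's inequality and a union bound over $O(L^m)$ choices finish the proof. ∎

Passing again to subsequences, we fix from now on a sequence of realizations on which Lemma 2 holds eventually for every rational $\rho>1$, and Lemma 3 holds eventually for every $m$. The remaining arguments are deterministic.

**Lemma 4 (Gaussian action).** *Uniformly over $y\in\mathcal K$ and $z\in\mathcal X$,*
$$Q(z+Wy)=(1+o(1))\big(Q(z)+Q(y)\big).\tag{8}$$
*Uniformly over $y\in\mathcal K$ with $Q(y)\le1$, each moment $\langle(Wy)^m\rangle_k$ is within $o(1)$ of that of $\mathcal N(0,Q(y))$.*

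*Proof.* Write $y=\sum_{s\le L}W^sz_s$ with $z_s\in\mathcal X$, and put $\alpha=\sum_s|z_s|$. By multilinearity, Lemma 3 applies to $y$ with error $O(\alpha^mn^{-1/(20m)})$. The case $m=1$ controls $Z^+Wy$ and the cross term between $z$ and $Wy$. The case $m=2$ and Lemma 1(b) then give
$$Q(z+Wy)=Q(z)+(1+o(1))Q(y)+O\big(n^{-1/40}(\alpha+|z|)^2\big).$$
Apply this repeatedly to $y=z_0+W(z_1+W(z_2+\cdots))$. Since $L=O(\log n)$,
$$Q(y)\ge(1-o(1))^L\sum_sQ(z_s)-O(Ln^{-1/40}\alpha^2)\ge n^{-o(1)}\alpha^2 .$$
So $\alpha\le n^{o(1)}Q(y)^{1/2}$. This proves (8). It also shows that, uniformly for bounded $Q(y)$,
$$\langle(Wy)^m\rangle_k=\mathbb E'(w'y)^m+o(1).\tag{9}$$

For even $p\ge4$, let $B_p=\sup\{|y|_p:y\in\mathcal K,\ Q(y)\le1\}$. It is finite by the bound on $\alpha$. Write such a $y$ as $z_0+Wy'$ with $y'\in\mathcal K$. By (8), both $Q(z_0)$ and $Q(y')$ are at most $2$. By (9) and Lemma 1(a), we get $B_p\le C+CD^{-1/4}B_p$. Thus $B_p=O(1)$, and Lemma 1(c) applies to the right side of (9). ∎

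#### A.3.4 Feature Distributions After $l$ GC Operations

Put $K_n=\sqrt DJ\bar M$, so that $K_n\to K$ and $K_n\mathbf 1=0$. Define
$$T=ZK_nZ^++W,\qquad Y_0=ZJ\mu+\sigma G,\qquad Y_l=T^lY_0 .$$
The range of $\sqrt DP-T$ consists of constant vectors, and $P\mathbf 1=\mathbf 1$. Hence $D^{l/2}P^lX-Y_l$ has identical rows, and we may replace $P^lX$ by $Y_l$. For $l\le L$, the columns of $Y_l$ lie in $\mathcal K$.

Let $a_l=JZ^+Y_l$, and let $\Sigma_l$ be the Gram matrix of the columns of $Y_l$ for $\operatorname{Var}_\nu$. When $\Sigma_l$ is positive definite, put $\hat R_l=a_l\Sigma_l^{-1}a_l^\top$. This matrix is invariant under invertible linear maps of the features. We have $\Sigma_0\to\sigma^2I$ and $\hat R_0\to\theta J$.

Suppose that $\Sigma_l$ is positive definite and $l<L$. Put
$$Y=Y_l(\Sigma_l+a_l^\top\Lambda a_l)^{-1/2},\qquad a=JZ^+Y.$$
The columns of $Y$ are orthonormal for $Q$, so $a$ is uniformly bounded. We have $TY=ZK_na+WY$. By Lemma 4, the method of moments and the Cramér–Wold device, the empirical law of the rows of $WY$ in each class tends to $\mathcal N(0,I)$. Its moments converge as well, and the convergence is uniform in $l$. Thus $\Sigma_{l+1}$ is positive definite, and (4) gives
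$$\hat R_{l+1}=Kaa^\top K^\top+o(1)=\mathcal R(\hat R_l)+o(1)\qquad\text{uniformly in }l<L.\tag{10}$$

In particular $\hat R_l\preceq C_1J$ for a constant $C_1$. We have also obtained the Gaussian description in part 1, with squared distances $e_{tk}^\top\hat R_le_{tk}+o(1)$ between the centers. At $l=0$ it follows from the conditions on $G$. Put $\hat F^{(l)}_{tk}=\frac\sigma\gamma(e_{tk}^\top\hat R_le_{tk})^{1/2}$. Uniform convergence over half-spaces gives
$$\hat S^{(l)}(t,k)=\Psi_{tk}(\hat F_{tk}^{(l)})+o(1)\qquad\text{uniformly in }l\le L.\tag{11}$$

For fixed $l$, (10) and continuity give $\hat F^{(l)}_{tk}\to F^{(l)}_{tk}$.

Next let $l=l_n\to\infty$ with $l\le L$. The map $\mathcal R$ preserves the semidefinite order, because it is continuous and equals $K(R^{-1}+\Lambda)^{-1}K^\top$ for positive definite $R$. For every fixed $m$, (10) gives
$$\hat R_l=\mathcal R^m(\hat R_{l-m})+o(1)\preceq\mathcal R^m(C_1J)+o(1)I.$$
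By Proposition 1, the limit of $e_{tk}^\top\mathcal R^m(C_1J)e_{tk}$ does not depend on $C_1$. Letting $m\to\infty$, we obtain
$$\limsup_n\hat F_{tk}^{(l_n)}\le F_{tk}^{(\infty)}.\tag{12}$$

#### A.3.5 Arbitrary Depth

For $f\in\mathcal F_+$, put $x_f=\frac2{\gamma^2}Y_0\mu^\top f=Zf+\frac{2\sigma}{\gamma^2}G\mu^\top f$. Let $\mathcal V=\{x_f:f\in\mathcal F_+\}$.

**Lemma 5 (Surviving directions).** *Let $\mathcal F_+\neq\{0\}$ and let $l_n\to\infty$ at any speed. For large $n$ there are linear bijections $f\mapsto y_f$ from $\mathcal F_+$ onto $T^{l_n}\mathcal V$ such that the empirical law of $y_f$ on $\mathcal C_k$ tends to $\mathcal N(f_k,\Gamma(f))$ for every $f$ and $k$.*

*Proof.* Choose $1<\rho<\rho_1$, both smaller than the moduli of all eigenvalues of $K_+$. Let $\Pi_+$ be the spectral projection of $K$ onto $\mathcal F_+$. Then $\|K_+^{-s}\|\le C\rho_1^{-s}$ and $\|K^s(I-\Pi_+)\|\le C\rho^s$. As in the study of outliers by Tao (2013), we use Neumann series:
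$$U=\sum_{s\ge0}W^sZK_+^{-s},\qquad V=\sum_{s\ge0}K_+^{-s}\Pi_+Z^+W^s .$$
By Lemma 2, both have norm at most a constant $\beta\geq1$. By Lemma 3, $Z^+W^sZ\to0$ and $Z^+W^sG\to0$ for fixed $s\ge1$. Dominated convergence gives $VU=I+o(1)$ and $Vx_f=f+o(\|f\|)$.

For fixed $m\ge1$, expand $T^m$ and discard the terms that contain some $Z^+W^sZ$ with $s\geq1$:
$$T^m=W^m+\sum_{a+b<m}W^aZK^{m-a-b}Z^+W^b+o(1).$$
On the other hand,
$$UK_+^mV=\sum_{a,b\ge0}W^aZK_+^{m-a-b}\Pi_+Z^+W^b.$$
Corresponding terms with $a+b<m$ differ by $O(\rho^m)$ each. The terms with $a+b\ge m$ add up to $O(m\rho^m)$. So for each fixed $m$ and large $n$,
$$\|T^m-UK_+^mV\|\le Cm^2\rho^m,\tag{13}$$
with $C$ independent of $m$.

Consider the cone $\mathcal B=\{y:|y|\le\beta'\|Vy\|\}$. Choose the constant $\beta'\ge2(\beta+1)$ so large that $\mathcal V\subset\mathcal B$. Fix $0<\delta<1/(4\beta)$. For $y\in\mathcal B$ and $f=K_+^mVy$, (13) gives
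$$|T^my-Uf|\le C\beta'm^2(\rho/\rho_1)^m\|f\|\le\delta\|f\|\tag{14}$$
for all $m\in[m_0,2m_0]$, if $m_0$ is a large constant and $n$ is large. It follows that $\|VT^my\|\ge\|f\|/2$ and $|T^my|\le(\beta+1)\|f\|$. Thus $T^m$ maps $\mathcal B\setminus\{0\}$ into itself.

Every $l\ge m_0$ is a sum of integers in $[m_0,2m_0]$. Apply (14) to the last summand $m$. The linear map $x\mapsto f=K_+^mVT^{l-m}x$ is injective on $\mathcal V$, so it is a bijection onto $\mathcal F_+$. It satisfies $|T^lx-Uf|\le\delta\|f\|$. The map $T^l$ is also injective on $\mathcal V$. Put $y_f=T^lx$. Since $\delta$ is arbitrary, along $l_n\to\infty$ we can arrange that $|y_f-Uf|=o(\|f\|)$.

Finally,
$$Uf=Zf+W\sum_{s\ge0}W^sZK_+^{-s-1}f.$$
Truncate the series after a fixed number $s_1$ of terms. By (8), the value of $Q$ on the truncated series tends to $\sum_{s=1}^{s_1}\|K_+^{-s}f\|_\Lambda^2$. Lemma 4 gives the corresponding Gaussian limit. By Lemma 2, the discarded tail has norm $O((\rho/\rho_1)^{s_1})$. Letting $s_1\to\infty$ proves the lemma. ∎

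#### A.3.6 Completion of the Proof

A bound that is uniform in $l$ can be checked along fixed depths and along sequences $l_n\to\infty$. For parts 1 and 2, fixed depths were settled in A.3.4. Along diverging sequences, $F^{(l_n)}_{tk}\to F_{tk}^{(\infty)}$ by Proposition 1.

*Part 2.* If $F^{(\infty)}_{tk}=0$, use a constant classifier. Otherwise take a maximizer $f$ in (3). The vector $y_f$ of Lemma 5 is a linear combination of the columns of $Y_{l_n}$. Thresholding it gives accuracy $\Psi_{tk}(F_{tk}^{(\infty)})+o(1)$.

*Part 1.* Let $l_n\to\infty$ with $l_n\le L$. Part 2, (11) and the strict monotonicity of $\Psi_{tk}$ give $\liminf_n\hat F_{tk}^{(l_n)}\ge F_{tk}^{(\infty)}$. Together with (12), this shows that $\hat F^{(l)}_{tk}-F^{(l)}_{tk}\to0$ uniformly in $l\le L$. Both claims now follow from A.3.4.

*Part 3.* The admissible weights are the vectors $\mu^\top f$ with $f\in\mathcal F$. For fixed $l$, repeat A.3.4 with $Y_0$ restricted to these $c-1$ feature directions, which leaves the limit of $\hat R_0$ unchanged. For $l_n\to\infty$, the admissible scores are exactly $T^{l_n}\mathcal V$ up to constants, because $\mathcal F_+=\mathcal F$. By Lemma 5 and the Cramér–Wold device, the scores $y_f$ for a basis of $\mathcal F$ are asymptotically jointly Gaussian in each class. Their common covariance is given by the positive definite form $\Gamma$. The best half-space therefore has limiting accuracy $\Psi_{tk}(F^{(\infty)}_{tk})$. ∎

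### A.4 Proof of Proposition 2

Step 1 of Lemma 2, with $s=1$, $\varpi_j=1/n$ and $D'$ a constant multiple of $D$, gives $\|A-[q_{ij}]\|=O(\sqrt D)$ w.o.p. Together with degree concentration, this gives $P=Z\hat{\mathbf M}Z^++o(1)$ in operator norm.

For a large constant $\beta\ge2$, the cone $\{y:|y|\le\beta\|Z^+y\|\}$ contains the $c$-dimensional space $\{X\mu^\top g:g\in\mathbb R^c\}$. For $y$ in the cone and $f=\hat{\mathbf M}Z^+y$, nonsingularity gives $|Py-Zf|=o(\|f\|)$ uniformly. Hence $P$ maps nonzero vectors of the cone to nonzero vectors of the cone.

For every $l\ge1$, the map $g\mapsto\hat{\mathbf M}Z^+P^{l-1}X\mu^\top g$ is therefore injective, and so it takes the value $e_{tk}$. The corresponding score $P^lX\mu^\top g$ is within $o(1)$ of $Ze_{tk}$ in the norm $|\cdot|$, uniformly in $l$. Its sign misclassifies $o(n)$ nodes of $\mathcal C_t\cup\mathcal C_k$. ∎
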